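# Balanced Sampling in Expectation in Stochastic Multi-objective Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu (2026) measures the unfairness of a multi-objective bandit policy by comparing its allocation, in KL divergence, with the uniform distribution on the Pareto set. The allocation can be the realized one or the expected one, and the second measure has so far been bounded only through the first. We show that the two behave differently. For the expected allocation, we find the optimal constant in front of $\log T/T$ and attain it with an anytime policy for sub-Gaussian rewards. The constant is the cost of certifying a single Pareto optimal arm, averaged over the Pareto set. It is finite on every instance, so the separation condition needed for the realized allocation can be dropped. The policy sometimes overlooks Pareto optimal arms, and it cancels the resulting bias through rare audits driven by a Bernoulli factory. When the certification costs are distinct, every optimal policy must give almost all of its pulls to one random arm. We also determine the optimal constant when individual runs must become balanced at a prescribed rate. Finally, we prove a finite-time bound in which the separation margin multiplies only $\log\log T$.

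## 1 Introduction

In a multi-objective bandit, each pull returns a vector of rewards, and an arm is worth playing if its mean is not Pareto dominated (Drugan and Nowé, 2013). Several arms usually qualify. Most work aims at identifying them (Auer et al., 2016; Crepon et al., 2024) or at avoiding the others (Elahi et al., 2026; Guan and Xu, 2026). Neither aim says how the pulls should be shared. The policy of Guan and Xu, for example, certifies one Pareto optimal arm and then plays only that arm.

Xu (2026) made the sharing itself the goal. With $\pi^\star$ uniform on the Pareto set and $\widehat\pi_T$ the vector of pull frequencies, that paper defines
$$
\mathcal F_T=D_{\rm KL}(\pi^\star\|\widehat\pi_T),\qquad
\bar{\mathcal F}_T=D_{\rm KL}(\pi^\star\|\mathbb E\widehat\pi_T).
$$
Following the usage in fair division (Aziz et al., 2024), we call these the *ex post* and *ex ante* unfairness. The ex ante measure is the relevant one when a policy is deployed independently many times, say once per user, and each arm is a supplier who cares about total exposure. Wang et al. (2021) also measure exposure through selection probabilities, but their target varies continuously with the means, whereas $\pi^\star$ jumps.

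Xu proves that $\mathbb E\mathcal F_T=O(\log T/T)$ when the Pareto set is separated. The accompanying lower bound charges each dominated arm the cost of proving that it is dominated. On an instance without separation, it becomes $\omega(\log T/T)$. For the ex ante measure, the only bound we know of comes from Jensen's inequality $\bar{\mathcal F}_T\le\mathbb E\mathcal F_T$, and any bound obtained this way inherits both obstacles.

At first sight the obstacles apply ex ante as well. Take Xu's two Gaussian arms with means $(0,\varepsilon)$ and $(g,0)$, where $g>0$. At $\varepsilon=0$ the first arm is dominated. If a policy pulls it only $O(\log T)$ times there, then by a change of measure it abandons that arm at $\varepsilon>0$ with probability at least $T^{-O(\varepsilon^2)}$. Yet $\bar{\mathcal F}_T=O(\log T/T)$ requires the arm's expected share to be correct to within about $T^{-1/2}$. The other runs would have to make up the deficit almost exactly, although its size depends on the unknown instance. This leads to our question:

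> *Is fairness in expectation cheaper than fairness on each run, and if so, by how much?*

**Main contributions.** It is cheaper, by a factor that can be infinite. Let $\mathcal A^\star$ be the Pareto set and $m$ its size. Let $\kappa_{ij}$ be the smallest KL divergence needed to raise the mean of a dominated arm $i$ to at least that of a Pareto optimal arm $j$ in every objective. We prove that the optimal ex ante unfairness is
$$
\bar{\mathcal F}_T=(\bar C+o(1))\frac{\log T}{T},\qquad
\bar C=\frac1m\sum_{j\in\mathcal A^\star}\ \sum_{i\notin\mathcal A^\star}\frac1{\kappa_{ij}}.
\tag{1}
$$
The inner sum is the cost of certifying arm $j$. The upper bound holds on every instance, including those with ties, and $\bar C$ is always finite. The lower bound holds in the standard reward models, including the full sub-Gaussian class, whenever the Pareto optimal means are interior. In the example above with $\varepsilon=0$, we get $\bar C=2\sigma^2/g^2$.

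We then show that the two kinds of fairness conflict. When the certification costs are distinct, a policy that attains (1) gives a fraction $1-o(1)$ of its pulls to a single arm. Requiring $\mathbb E\mathcal F_T\to0$ replaces the average over $j$ by a maximum for each $i$. We find the exact constant under this requirement, and under $\mathbb E\mathcal F_T\le T^{-\beta+o(1)}$ for every $\beta\in(0,1)$.

Several tools are borrowed. The lower bounds use the change of measure of Lai and Robbins (1985) and Burnetas and Katehakis (1996). Guessing, checking and then committing follows Jin et al. (2021). Our test is a version of Hoeffding's (1965), and ties are detected with a shrinking tolerance as in Dembo and Peres (1994). Removing a bias by a rare, expensive computation is familiar in simulation (Rhee and Glynn, 2015). Our correction has to remain a probability distribution, so we use a Bernoulli factory (Keane and O'Brien, 1994; Huber, 2016). Paes Leme and Niazadeh (2026) use a related correction of a pilot sample's mistakes to build combinatorial factories.

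## 2 Problem Formulation

There are $K\ge2$ arms and $d\ge1$ objectives. Fix $\sigma>0$ and a bounded box $\mathcal M=\prod_r[a_r,b_r]$ with nonempty interior. Let $\mathcal S$ be the set of laws $Q$ on $\mathbb R^d$ whose mean $\mu(Q)$ lies in $\mathcal M$ and whose coordinates are $\sigma^2$-sub-Gaussian, with arbitrary dependence. This is the class studied by Xu. It is weakly compact, and $\mu(\cdot)$ is continuous on it.

The learner knows a weakly closed *model* $\mathcal P\subseteq\mathcal S$. An instance gives arm $i$ a law $P_i\in\mathcal P$ with mean $\mu_i$, and each pull returns an independent sample. We denote the instance by $\mu$. Inequalities between vectors are coordinatewise. Arm $j$ dominates arm $i$ if $\mu_j\ge\mu_i$ and $\mu_j\ne\mu_i$, and $\mathcal A^\star$ is the set of undominated arms. We write $U_A$ for the uniform distribution on $A$, so that $\pi^\star=U_{\mathcal A^\star}$, and $e_j$ for $U_{\{j\}}$.

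The *separation* $\eta_\mu$ is the largest number with two properties. Each Pareto optimal arm exceeds each other arm by at least $\eta_\mu$ in some coordinate. Each dominated arm is exceeded by some arm by at least $\eta_\mu$ in all coordinates. We allow $\eta_\mu=0$.

Let $N_i(T)$ count the pulls of arm $i$, let $\widehat\pi_{T,i}=N_i(T)/T$, and put
$$
B_T=\sum_{i\notin\mathcal A^\star}N_i(T),\qquad
D_T=\max_{j\in\mathcal A^\star}\bigl|\mathbb EN_j(T)-T/m\bigr|.
$$

**Lemma 2.1.** *Every policy satisfies $T\bar{\mathcal F}_T\ge\mathbb EB_T$. If $D_T\le T/(2m)$, then $T\bar{\mathcal F}_T\le\mathbb EB_T+m^2D_T^2/T$.*

*Proof.* For $j\in\mathcal A^\star$ let $y_j=m\mathbb EN_j(T)/T-1$. Then $\bar{\mathcal F}_T=-\frac1m\sum_j\log(1+y_j)$ and $-\frac1m\sum_jy_j=\mathbb EB_T/T$. Now use $-\log(1+y)\ge-y$, and $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$. ∎

Two information quantities govern our results. For $i\notin\mathcal A^\star$ and $j\in\mathcal A^\star$, with $Q$ ranging over $\mathcal P$, define
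$$
\begin{aligned}
\kappa_{ij}&=\inf\{D_{\rm KL}(P_i\|Q):\ \mu(Q)\ge\mu_j\},\\
\kappa_i&=\inf\{D_{\rm KL}(P_i\|Q):\ \text{each }j\in\mathcal A^\star\text{ has some }r\text{ with }\mu(Q)^{(r)}\ge\mu_j^{(r)}\}.
\end{aligned}
$$
The first measures how far arm $i$ is from displacing arm $j$. The second measures how far it is from joining the Pareto set. A law feasible for $\kappa_{ij}$ is feasible for $\kappa_i$, so $\kappa_i\le\kappa_{ij}$.

The quantity $\kappa_i$ can vanish, but $\kappa_{ij}$ cannot. Indeed, $\Delta_{ij}=\max_r(\mu_j^{(r)}-\mu_i^{(r)})$ is positive, and the Donsker–Varadhan inequality gives $\kappa_{ij}\ge\Delta_{ij}^2/(2\sigma^2)$. Write $c_{ij}=1/\kappa_{ij}$. With $\inf\varnothing=\infty$ and $0/0=0$, set
$$
C_\beta=\sum_{i\notin\mathcal A^\star}\max\Bigl\{\frac{\beta}{\kappa_i},\ \max_{j\in\mathcal A^\star}c_{ij}\Bigr\},\qquad0\le\beta\le1.
$$
Then $\bar C\le C_0\le C_\beta\le C_1=\sum_i1/\kappa_i$.

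The lower bounds need room to perturb an alternative law.

**Definition 2.2.** An instance is *regular* if its Pareto optimal means are interior to $\mathcal M$ and the model has the following property.

**(P)** For all $P,R\in\mathcal P$ and $\epsilon>0$, every $y\in\mathcal M$ close enough to $\mu(R)$ is the mean of some $R'\in\mathcal P$ with $D_{\rm KL}(P\|R')\le D_{\rm KL}(P\|R)+\epsilon$.

Property (P) holds for $\mathcal S$, for Gaussian laws with a fixed nonsingular covariance, and for the class of all laws supported on $\mathcal M$ (Appendix A.6). On regular instances with $\eta_\mu>0$, $C_1$ is the constant in Xu's lower bound on $\mathbb E\mathcal F_T$ (Xu, 2026, Theorem 4.5); see Appendix A.4.

## 3 Methodology

The policy uses three subroutines. $\mathsf{Guess}$ is cheap and usually returns $\mathcal A^\star$. $\mathsf{Identify}$ is expensive and almost always returns $\mathcal A^\star$. $\mathsf{Propose}$ takes a guess $\widehat A$ and returns a distribution $V$ that is uniform on its support. This support almost never contains a dominated arm, and $V$ has mean essentially $\pi^\star$ when the guess is right.

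Wrong guesses leave a bias in $V$, which is essentially
$$
b=\sum_{j\in\mathcal A^\star}x_j(e_j-\pi^\star),\qquad
x_j=\mathbb E\bigl[V_j\,\mathbf 1\{\widehat A\ne\mathcal A^\star,\ V\ne\pi^\star\}\bigr].
\tag{2}
$$
The numbers $x_j$ depend on the laws of the dominated arms, which we sample too rarely to estimate well. However, a run that knows $\mathcal A^\star$ can flip a coin of bias exactly $x_j$ by repeating the experiment and watching for a mistake. The following result amplifies that coin.

**Theorem 3.1** (Huber, 2016, Theorem 1 with $\epsilon=1/2$). *For each $C>1$ there is a randomized algorithm that, given independent flips of a coin of unknown bias $x\le1/(2C)$, outputs $1$ with probability exactly $Cx$ and uses at most $19C$ flips in expectation.*

**Algorithm 1: Audited draw with parameter $L\ge1$**

1. With probability $L/(L+1)$, return $\mathsf{Propose}(\mathsf{Guess})$. Otherwise carry out the *audit* in lines 2–5.
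2. Let $A=\mathsf{Identify}$. If $|A|=1$, return $U_A$. Otherwise draw $I$ uniformly from $A$.
3. Define a coin as follows, with fresh samples and randomness for each flip. Let $\widehat A=\mathsf{Guess}$, and report tails if $\widehat A=A$. Otherwise let $V=\mathsf{Propose}(\widehat A)$, and report tails if $V=U_A$. Otherwise report heads with probability $V_I$.
4. Run the algorithm of Theorem 3.1 on this coin with $C=|A|(|A|-1)L$.
5. Return $U_{A\setminus\{I\}}$ if it outputs $1$, and $U_A$ otherwise.

An audit shifts the allocation by $-Lb$ on average, which cancels the bias of the other runs. It needs $O(K^2L)$ guesses but occurs with probability $1/(L+1)$. Audits therefore add only $O(K^2)$ guesses in expectation.

We now specify the subroutines. They depend on an epoch index $k$ through
$$
\lambda=\lambda_k=k^4,\qquad L=k^{10}.
$$
The routine $\mathsf{Front}(A,n)$ takes $n$ fresh samples of each arm in $A$. It removes arm $i$ if some $j\in A$ has
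$$
\min_r(\widehat\mu_j^{(r)}-\widehat\mu_i^{(r)})\ge-n^{-1/4}
\quad\text{and}\quad
\max_r(\widehat\mu_j^{(r)}-\widehat\mu_i^{(r)})>n^{-1/4}.
$$
It returns the remaining arms, or $A$ if none remain. We set $\mathsf{Guess}=\mathsf{Front}([K],k^2)$ and $\mathsf{Identify}=\mathsf{Front}([K],L)$.

$\mathsf{Propose}$ needs a sequential test. Fix a dense sequence in $\mathbb R^d$, and let $\phi_k$ map each point to the nearest of the first $k$ terms. Write $Q^k$ for the image of a law $Q$ under $\phi_k$. Given $n$ samples with empirical law $\widehat P_n$, we *reject* a set $\mathcal H\subseteq\mathcal P$ *at level* $u$ if
$$
n\inf_{Q\in\mathcal H}D_{\rm KL}(\widehat P_n^k\|Q^k)\ge u+(k+1)\log(L+1).
\tag{3}
$$

**Subroutine $\mathsf{Propose}(\widehat A)$**

1. Let $J$ be the first element of $\widehat A$ in a uniformly random order of $[K]$. Set $S=\{J\}$.
2. Run $\mathsf{Front}(\widehat A,L)$. From its empirical means, set $z_j=\widehat\mu_j-L^{-1/4}\mathbf 1$ for $j\in\widehat A$.
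3. Let $\mathcal H=\{Q\in\mathcal P:\mu(Q)\ge z_j\text{ for some }j\in S\}$. For each $i\notin\widehat A$, read samples of arm $i$ until they reject $\mathcal H$ at level $\lambda$, or until $L$ have been read.
4. If step 2 returned $\widehat A$ and all the rejections occurred, return $U_S$.
5. Let $A=\mathsf{Identify}$. Return $e_J$ if $J\in A$, and $U_A$ otherwise.

Step 3 checks only that the omitted arms do not dominate $J$. It makes no attempt to prove that they are dominated, and this is the source of the saving.

**Algorithm 2: Audited lottery**

1. Pull each arm twice.
2. For $k=1,2,\ldots$, spend $\lceil e^{\lambda_k}\rceil$ rounds in epoch $k$. Run Algorithm 1, then cycle through the support of its output. If the epoch ends first, abandon the run.

The calls to $\mathsf{Propose}$ made in line 1 of Algorithm 1 share two things across epochs. They use the same random order in step 1. In step 3 they read, from the beginning, the same sequence of samples of each arm, pulling the arm only when that sequence must be extended. All other samples and random choices are fresh.

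## 4 Theoretical Guarantee

We first bound the unfairness of the audited lottery and then show that its constant is optimal. Except in Theorem 4.3 and its proof, constants in $O(\cdot)$ may depend on the instance.

### 4.1 Upper Bound

**Theorem 4.1.** *For every model and every instance, Algorithm 2 satisfies*
$$
\limsup_{T\to\infty}\frac{T\bar{\mathcal F}_T}{\log T}\le\bar C<\infty.
$$

This follows from separate bounds on the two terms in Lemma 2.1.

**Theorem 4.2** (Arm pulls and imbalance). *On every instance, Algorithm 2 satisfies*
$$
\max_{j\in[K]}\bigl|\mathbb EN_j(T)-T\pi_j^\star\bigr|=O(\log^3T),
\tag{4}
$$
$$
\limsup_{T\to\infty}\frac{\mathbb EN_i(T)}{\log T}\le\frac1m\sum_{j\in\mathcal A^\star}c_{ij}
\qquad(i\notin\mathcal A^\star).
\tag{5}
$$

The expected counts are thus balanced far more accurately than Theorem 4.1 requires.

Here is an outline of the proof, which is given in Appendix A.2. At time $T$ there have been $k\sim(\log T)^{1/4}$ epochs. The audits make the bias of each epoch inversely proportional to its length, so only the exploration pulls disturb the expected counts. Guesses and audits use $O(k^3)=o(\log T)$ pulls in expectation. Outside epochs of negligible cost, the same arm $J$ is certified each time from the same samples. This takes about $c_{iJ}\log T$ pulls of arm $i$ in total, and $J$ is uniform on $\mathcal A^\star$.

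The convergence in Theorem 4.1 is slow. The saving also appears in a finite-time bound if the policy is tuned to $T$ and to a lower bound on the separation. Xu's top-two rule needs such a lower bound as well, to set its temperature.

**Theorem 4.3** (Finite-time bound). *Let $\eta>0$, $\Lambda=\log(2KdT^2)$ and $H=K(1+\sigma^2/\eta^2)$. There is a universal constant $c$ such that, for $T\ge cK^4H\Lambda^2$, a policy tuned to $\sigma$, $\eta$ and $T$ satisfies*
$$
T\bar{\mathcal F}_T\le\frac{32\sigma^2\Lambda}{m}\sum_{j\in\mathcal A^\star}\sum_{i\notin\mathcal A^\star}\frac1{\Delta_{ij}^2}+cK^2H\log(Kd\Lambda)
$$
*on every instance in $\mathcal S^K$ with $\eta_\mu\ge\eta$.*

For comparison, take the two Gaussian instances with covariance $\sigma^2I$, $\mu_1=(0,\pm\eta)$ and $\mu_2=(g,0)$, where $\eta\le g$. Theorem 4.6 of Xu (2026) shows that any policy has $T\mathbb E\mathcal F_T\ge(1-o(1))\sigma^2\log T/(2\eta^2)$ on one of them. In Theorem 4.3, the coefficient of $\log T$ is at most $64\sigma^2/g^2$, and $\eta^{-2}$ multiplies only $\log\log T$.

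### 4.2 Information-theoretic Lower Bounds

**Definition 4.4.** A policy is *consistent* if $\bar{\mathcal F}_T=o(T^{-1+\zeta})$ for every instance of the model and every $\zeta>0$.

This is the ex ante version of Xu's uniform fairness. Our lower bounds allow the policy to know $T$. At an instance with $\eta_\mu>0$, their proofs use only instances with positive separation.

**Theorem 4.5.** *On a regular instance, every consistent policy satisfies*
$$
\liminf_{T\to\infty}\frac{\mathbb EN_i(T)}{\log T}\ge\frac1m\sum_{j\in\mathcal A^\star}c_{ij}
\qquad(i\notin\mathcal A^\star).
$$
*In particular, $\liminf T\bar{\mathcal F}_T/\log T\ge\bar C$.*

This matches (5) arm by arm. Pareto regret is a nonnegative combination of these counts, so Algorithm 2 also has the smallest Pareto regret constant among consistent policies.

Algorithm 2 eventually concentrates on one arm. The next result shows that optimality forces this behavior.

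**Theorem 4.6** (Optimal policies are lotteries). *Suppose that a consistent policy has $T\bar{\mathcal F}_T/\log T\to\bar C$ on a regular instance. Consider the $m$ vectors $(c_{ij})_{i\notin\mathcal A^\star}$, indexed by $j\in\mathcal A^\star$.*

*(a) If they are pairwise distinct, then $\max_j\widehat\pi_{T,j}\to1$ in probability.*

*(b) If they are not all equal, then*
$$
\liminf_{T\to\infty}\frac{\mathbb E\mathcal F_T}{\log T}\ge\frac1m\Bigl(1-\frac{\bar C}{C_0}\Bigr)>0.
$$

Once every arm has been pulled, $\mathcal F_T\le\log T$. In case (b), the policies with the smallest ex ante unfairness therefore have ex post unfairness of the largest possible order.

## 5 Balance on Each Run

A single deployment may not tolerate a lottery. We now find how much ex ante unfairness must be accepted if the realized allocation is also to approach $\pi^\star$.

### 5.1 Methodology

Fix $\beta\in[0,1)$. The *balanced variant* of Algorithm 2 changes $\mathsf{Propose}$ in three places. Step 1 sets $S=\widehat A$. Step 5 always returns $U_A$. If $\beta>0$, step 3 also requires the samples of each omitted arm to reject
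$$
\mathcal H'=\{Q\in\mathcal P:\ \text{each }j\in\widehat A\text{ has some }r\text{ with }\mu(Q)^{(r)}\ge z_j^{(r)}\}
$$
at level $\beta\lambda$, within the same limit of $L$ samples. The audit is unchanged.

### 5.2 Theoretical Guarantee

**Theorem 5.1.** *Let $0\le\beta<1$.*

*(a) The balanced variant is consistent. On every instance it satisfies $\mathbb E\mathcal F_T\to0$,*
$$
\mathbb E\mathcal F_T=O(T^{-\beta}\log^2T),\qquad\text{and}\qquad
\limsup_{T\to\infty}\frac{T\bar{\mathcal F}_T}{\log T}\le C_\beta.
$$

*(b) If a consistent policy has $\mathbb E\mathcal F_T=o(\log T)$ on a regular instance, then $\liminf T\bar{\mathcal F}_T/\log T\ge C_0$ on that instance.*

*(c) If $\beta>0$ and a consistent policy has $\mathbb E\mathcal F_T\le T^{-\beta+o(1)}$ on every instance, then $\liminf T\bar{\mathcal F}_T/\log T\ge C_\beta$ on every regular instance.*

Asking that the runs become balanced at all raises the constant from $\bar C$ to $C_0$, which is still finite without separation. A polynomial rate then costs nothing more, as long as $\beta/\kappa_i\le\max_jc_{ij}$ for all dominated $i$. As $\beta\uparrow1$, the constant rises to $C_1$.

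## 6 Numerical Illustration

For Gaussian laws with covariance $\sigma^2I$, we have $\kappa_{ij}=\|(\mu_j-\mu_i)_+\|_2^2/(2\sigma^2)$. Similarly, $2\sigma^2\kappa_i$ is the squared distance from $\mu_i$ to the means that are feasible for $\kappa_i$.

The table evaluates these formulas. Its first row is Xu's Gaussian instance with $\eta_\mu=0.1$ and $\sigma=0.12$. There the Pareto optimal means are $(0.8,0.55)$, $(0.55,0.8)$ and $(0.65,0.65)$, and the dominated means are $(0.5,0.5)$ and $(0.45,0.65)$.

| Instance | $\bar C$ | $C_0$ | $C_1$ |
|---|---|---|---|
| Xu's five arms | $1.03$ | $1.53$ | $4.03$ |
| $(0,-\eta)$ and $(g,0)$, with $0<\eta\le g$ | $2\sigma^2/(g^2+\eta^2)$ | $2\sigma^2/(g^2+\eta^2)$ | $2\sigma^2/\eta^2$ |
| $(0,0)$ and $(g,0)$ | $2\sigma^2/g^2$ | $2\sigma^2/g^2$ | $\infty$ |

The ratio $C_1/\bar C$ is close to four on the first instance, and it is unbounded as the separation shrinks.

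## 7 Conclusion and AI Use Statement

To be fair in expectation, a policy has to certify the arms that it plays. It need not certify that the remaining arms are dominated, because other runs can compensate for its omissions. This yields the optimal constant $\bar C$ without separation, and the constants $C_\beta$ when each run must also be balanced. We have not addressed the computational cost of (3) in nonparametric models, and we do not know whether the $\log\log T$ in Theorem 4.3 is necessary.

This paper was written by an AI model. The proofs have not been machine-checked, and no simulations were run.

## Appendix A: Proofs

We analyze the audit first, since all the upper bounds rest on it. The bounds on arm pulls and unfairness come next, followed by the lower bounds, the results of Section 5, and property (P).

### A.1 Proof for the Audit

Let $V=\mathsf{Propose}(\mathsf{Guess})$. Let $W$ be the output of Algorithm 1, set to $U_{[K]}$ if the algorithm never stops. Let $\tau^{\rm a}$ be the number of pulls in the audit, which is zero if there is no audit.

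**Lemma A.1.** *Suppose that $\mathsf{Guess}$ uses at most $n_0$ pulls, and that $\mathsf{Identify}$ and $\mathsf{Propose}$ each use at most $n_1$. Suppose also that $2K^2Lp\le1$ and:*

*(i) $\mathsf{Guess}$ and $\mathsf{Identify}$ fail to return $\mathcal A^\star$ with probability at most $p$ and $\delta$, respectively;*

*(ii) on every input, the output of $\mathsf{Propose}$ is supported in $\mathcal A^\star$ with probability at least $1-\delta$;*

*(iii) $\|\mathbb E\,\mathsf{Propose}(\mathcal A^\star)-\pi^\star\|_\infty\le\delta$.*

*Then, for every $t>0$,*
$$
\|\mathbb EW-\pi^\star\|_\infty\le2\delta,
\tag{6}
$$
$$
\mathbb P(W\ne\pi^\star)\le K\,\mathbb P(V\ne\pi^\star)+\delta,
\tag{7}
$$
$$
\mathbb E\min\{\tau^{\rm a},t\}\le n_1/L+19K^2(n_0+pn_1)+\delta t.
\tag{8}
$$

*Proof.* Define $x_j$ by (2) for every $j\in[K]$. Since $V$ is a probability vector,
$$
\mathbb EV-\pi^\star=\mathbb E\bigl[(V-\pi^\star)\mathbf 1\{\widehat A=\mathcal A^\star\}\bigr]+\sum_{j\in[K]}x_j(e_j-\pi^\star).
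$$
The first term has norm at most $\delta$ by (iii), and $\sum_{j\notin\mathcal A^\star}x_j\le\delta$ by (ii). Hence $\|\mathbb EV-\pi^\star-b\|_\infty\le2\delta$.

Consider an audit with $A=\mathcal A^\star$ and $m\ge2$. Given $I=j$, the coin has bias $x_j\le p$. Also $C=m(m-1)L>1$ and $Cp\le1/2$, so Theorem 3.1 applies. Since $U_{\mathcal A^\star\setminus\{j\}}-\pi^\star=(\pi^\star-e_j)/(m-1)$, the mean output is
$$
\pi^\star+\frac1m\sum_{j\in\mathcal A^\star}m(m-1)Lx_j\,\frac{\pi^\star-e_j}{m-1}=\pi^\star-Lb.
$$
For $m=1$ the same holds because $b=0$. Errors of $\mathsf{Identify}$ change this mean by at most $\delta$. Mixing the two branches with weights $L/(L+1)$ and $1/(L+1)$ cancels $b$ and proves (6).

The probability of an audit with $A=\mathcal A^\star$ and $W\ne\pi^\star$ is at most $(m-1)\sum_jx_j\le(m-1)\mathbb P(V\ne\pi^\star)$. Adding the other two ways to have $W\ne\pi^\star$ proves (7).

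When $A=\mathcal A^\star$, one flip costs at most $n_0+pn_1$ pulls in expectation. The decision to make a flip is independent of that flip's samples. By Wald's identity, the factory costs at most $19K^2L(n_0+pn_1)$ pulls in expectation. Add $n_1$ for $\mathsf{Identify}$, multiply by $1/(L+1)$, and charge $t$ when $A\ne\mathcal A^\star$. This proves (8). ∎

### A.2 Proof for Arm Pulls, Imbalance and Unfairness

We treat the lottery and the balanced variant together, taking $\beta=0$ for the lottery. Fix an instance.

**Lemma A.2.** *For all large $k$, the subroutines of epoch $k$ satisfy the hypotheses of Lemma A.1 with*
$$
n_0=Kk^2,\quad n_1=2KL,\quad p=p_k=2Kd\,e^{-k/(8\sigma^2)},\quad\delta=\delta_k=(K+1)e^{-\lambda}.
$$
*In the balanced variant, $\mathbb P(V\ne\pi^\star)\le\delta_k+\min\{p_k,Ke^{-\beta\lambda}\}$.*

*Proof.* The pull counts are immediate, and $2K^2Lp_k\to0$.

Call a run of $\mathsf{Front}(A,n)$ *accurate* if every empirical coordinate is within $n^{-1/4}/2$ of its mean. This fails with probability at most $2Kd\,e^{-\sqrt n/(8\sigma^2)}$. Suppose that $2n^{-1/4}$ is smaller than every nonzero $|\mu_i^{(r)}-\mu_j^{(r)}|$. Then an accurate run removes exactly the arms that are dominated within $A$. This gives (i).

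A type on $k$ letters whose divergence from the true law is $v$ has probability at most $e^{-nv}$, and there are at most $(n+1)^k$ types. Sum over $n\le L$. The probability that the samples of arm $i$ ever reject, at level $u$, any set containing $P_i$ is then at most $e^{-u}$.

Let $\mathcal G$ be the event that the runs of $\mathsf{Front}$ in steps 2 and 5 are accurate and that no such false rejection occurs at level $\lambda$. Since $\sqrt L=k^5$, we have $\mathbb P(\mathcal G^c)\le\delta_k$ for large $k$.

On $\mathcal G$, any output of step 5 is supported in $\mathcal A^\star$. Suppose that step 4 returns $U_S$ and that some $j\in S$ is dominated by an arm $i$. If $i\in\widehat A$, step 2 would have removed $j$. If $i\notin\widehat A$, then $\mu_i\ge\mu_j\ge z_j$, so $P_i\in\mathcal H$ and the rejection was false. Both cases contradict $\mathcal G$, which proves (ii).

On input $\mathcal A^\star$, the output is $U_S$ unless $\mathsf{Identify}$ errs. In both variants $\mathbb EU_S=\pi^\star$. This proves (iii), and in the balanced variant it also gives $\mathbb P(V\ne\pi^\star)\le p_k+\delta_k$.

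Finally, let $\beta>0$. On $\mathcal G$, an output other than $\pi^\star$ must come from step 4 with $\widehat A\subsetneq\mathcal A^\star$. An omitted Pareto optimal arm $i$ has $P_i\in\mathcal H'$, because $z_j\le\mu_j$. Its samples thus made a false rejection at level $\beta\lambda$. A union bound over $i$ gives probability at most $Ke^{-\beta\lambda}$. ∎

For nonempty $S\subseteq\mathcal A^\star$ and $i\notin\mathcal A^\star$, put $c_i(S)=\max\{\beta/\kappa_i,\max_{j\in S}c_{ij}\}$.

**Lemma A.3.** *Fix $\epsilon>0$. Suppose that $\mathsf{Propose}(\mathcal A^\star)$ chooses $S$ in step 1 and that all $c_i(S)$ are finite. With probability $1-O(e^{-k})$, it returns in step 4 after reading at most $\lceil(c_i(S)+\epsilon)\lambda\rceil$ samples of each $i\notin\mathcal A^\star$.*

*Proof.* Fix $i$ and let $n=\lceil(c_i(S)+\epsilon)\lambda\rceil$, which is at most $L$ for large $k$. Hoeffding's inequality and a union bound over sets of letters give
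$$
\mathbb P\bigl(\|\widehat P_n^k-P_i^k\|_1>1/k\bigr)\le2^ke^{-n/(2k^2)}=O(e^{-k}).
$$
We may therefore assume that $\|\widehat P_n^k-P_i^k\|_1\le1/k$ and that step 2 is accurate. Then step 2 returns $\mathcal A^\star$, and $\|z_j-\mu_j\|_\infty\le2L^{-1/4}$. We claim that, uniformly over such data,
$$
\liminf_{k\to\infty}\inf_{Q\in\mathcal H}D_{\rm KL}(\widehat P_n^k\|Q^k)\ge\min_{j\in S}\kappa_{ij},\qquad
\liminf_{k\to\infty}\inf_{Q\in\mathcal H'}D_{\rm KL}(\widehat P_n^k\|Q^k)\ge\kappa_i.
\tag{9}
$$

To see this, take any sequence of such data with $k\to\infty$, and any laws $Q_k\in\mathcal H$. By compactness, pass to a subsequence on which $Q_k\to Q\in\mathcal P$ and the same $j\in S$ witnesses membership in $\mathcal H$. Continuity of the mean gives $\mu(Q)\ge\mu_j$.

The maps $\phi_k$ converge to the identity uniformly on compact sets, and $\mathcal P$ is tight. Hence $Q_k^k\to Q$ and $\widehat P_n^k\to P_i$ weakly. KL divergence is jointly lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, Lemma 1.4.3). The lower limit of the divergences is thus at least $D_{\rm KL}(P_i\|Q)\ge\kappa_{ij}$. For $\mathcal H'$ the argument is the same, with the witnessing coordinate for each $j$ held fixed along the subsequence. This proves (9).

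We have $(c_i(S)+\epsilon)\min_{j\in S}\kappa_{ij}>1$, and $(c_i(S)+\epsilon)\kappa_i>\beta$ when $\beta>0$. Since $(k+1)\log(L+1)=o(\lambda)$, the required rejections occur by sample $n$ for large $k$. A union bound over $i$ finishes the proof. ∎

*Proof of Theorem 4.2.* Let $T$ lie in epoch $k\ge2$. Then $e^{(k-1)^4}\le T\le2K+k\lceil e^{k^4}\rceil$, so $\lambda_k\sim\log T$.

Imagine all samples drawn in advance, and let $W_\ell$ be the output that epoch $\ell$ would produce without a time limit. Its computation does not use the outcomes of earlier epochs. The shared order and sample sequences are independent of everything else that it uses. Lemma A.1 therefore applies to each $W_\ell$ with $\ell$ large, although these outputs are dependent. The finitely many earlier epochs contribute $O(1)$ pulls.

*Step 1: expected counts.* Let $t_\ell$ be the deterministic number of rounds of epoch $\ell$ up to time $T$. Let $\tau_\ell$ be the number of those rounds spent in Algorithm 1. The pulls of arm $j$ in these $t_\ell$ rounds differ from $t_\ell W_{\ell,j}$ by at most $\tau_\ell+1$. Thus
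$$
\Bigl|N_j(T)-T\pi_j^\star-\sum_{\ell\le k}t_\ell(W_{\ell,j}-\pi_j^\star)\Bigr|\le2K+\sum_{\ell\le k}(\tau_\ell+1).
\tag{10}
$$
Since $t_\ell\delta_\ell=O(1)$, (8) bounds the expected number of audit pulls in epoch $\ell$ by $O(\ell^2)$. Hence $\mathbb E\tau_\ell=O(\ell^{10})$, and the right side of (10) has expectation $O(k^{11})=O(\log^3T)$. By (6), $t_\ell|\mathbb EW_{\ell,j}-\pi_j^\star|=O(1)$. This proves (4) for both variants.

*Step 2: dominated arms.* Let $S^\star$ be the set chosen by $\mathsf{Propose}(\mathcal A^\star)$ under the shared order. Assume that all $c_i(S^\star)$ are finite, as they always are for the lottery. Call an epoch without an audit *good* if its guess is $\mathcal A^\star$ and the conclusion of Lemma A.3 holds.

Fix $i\notin\mathcal A^\star$. In good epochs, $\mathsf{Propose}$ reads arm $i$ only from its shared sequence. These calls together pull it at most $\lceil(c_i(S^\star)+\epsilon)\lambda_k\rceil$ times. The other pulls of arm $i$ in epoch $\ell$ have three sources.

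- The guess in line 1 and the audit contribute $O(\ell^2)$ in expectation.
- The call to $\mathsf{Propose}$ in line 1, when the epoch is not good, contributes $O(\ell^{10}(p_\ell+e^{-\ell}))=O(1)$.
- Cycling through the support of $W_\ell$ contributes at most $t_\ell\mathbb EW_{\ell,i}+1=O(1)$, by (6).

These sum to $O(k^3)=o(\log T)$. Letting $\epsilon\downarrow0$ gives
$$
\limsup_{T\to\infty}\mathbb EN_i(T)/\log T\le\mathbb E\,c_i(S^\star).
\tag{11}
$$
For the lottery, $S^\star$ is a uniform singleton of $\mathcal A^\star$, so (11) is (5). ∎

*Proof of Theorem 4.1.* By Lemma 2.1 and (4), $T\bar{\mathcal F}_T=\mathbb EB_T+O(\log^6T/T)$. Sum (5) over the dominated arms. ∎

### A.3 Proof for the Finite-time Bound

*Proof of Theorem 4.3.* All implied constants in this proof are universal. Put
$$
\rho(n)=\sqrt{2\sigma^2\Lambda/n},\quad
n^\star=\lfloor32\sigma^2\Lambda/\eta^2\rfloor+1,\quad
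L=\lceil\Lambda\rceil,\quad p=\frac1{2K^2L},\quad\delta=\frac1T.
$$
Then $4\rho(n^\star)<\eta$, and $n^\star+1\le T$ if $c$ is large. The policy runs Algorithm 1 once, with the subroutines below, and then cycles through the support of its output.

$\mathsf{Guess}$ returns the empirical Pareto set after $\lceil8\sigma^2\eta^{-2}\log(2Kd/p)\rceil$ pulls of each arm. $\mathsf{Identify}$ does the same with $n^\star$ pulls. The empirical Pareto set is correct when all errors are below $\eta/2$, so hypothesis (i) of Lemma A.1 holds.

$\mathsf{Propose}(\widehat A)$ draws $J$ uniformly from $\widehat A$ and pulls it $n^\star$ times. It then samples each $i\ne J$ at most $n^\star$ times. Arm $i$ is *cleared*, and its sampling stops, at the first sample size $n$ with
$$
\max_r(\widehat\mu_J^{(r)}-\widehat\mu_i^{(r)})>2\rho(n).
$$
If every arm is cleared, the output is $e_J$. Otherwise it is $U_A$ with $A=\mathsf{Identify}$.

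Except with probability $2Kd(n^\star+1)e^{-\Lambda}\le\delta$, every empirical coordinate formed from $n$ samples in this call is within $\rho(n)$ of its mean. On that event, a cleared arm cannot dominate $J$, and $\mathsf{Identify}$ is correct. This gives (ii).

If $J\in\mathcal A^\star$, then $\Delta_{iJ}\ge\eta$ for all $i\ne J$. On the same event, arm $i$ is cleared once $4\rho(n)<\Delta_{iJ}$. This takes at most $\lfloor32\sigma^2\Lambda/\Delta_{iJ}^2\rfloor+1\le n^\star$ pulls, so the output is $e_J$. This gives (iii).

Lemma A.1 now applies with $n_0=O(H\log(Kd\Lambda))$ and $n_1=2Kn^\star=O(H\Lambda)$. Within the horizon, the audit uses $O(K^2H\log(Kd\Lambda))$ pulls in expectation, by (8). The expected number of other dominated pulls is at most
$$
n_0+\frac{32\sigma^2\Lambda}{m}\sum_{j\in\mathcal A^\star}\sum_{i\notin\mathcal A^\star}\Delta_{ij}^{-2}+(p+\delta)n_1+O(K),
$$
where (6) controls the final cycling. Thus $\mathbb EB_T$ satisfies the stated bound.

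As in (10), $D_T=O(K^2H\Lambda)$. For large $c$, the condition on $T$ gives $D_T\le T/(2m)$ and $m^2D_T^2/T=O(K^2H)$. Lemma 2.1 completes the proof. ∎

### A.4 Proofs for the Lower Bounds

We begin with the standard change of measure.

**Lemma A.4.** *Let $\nu$ be obtained from $\mu$ by replacing $P_i$ with $Q$, where $D=D_{\rm KL}(P_i\|Q)<\infty$. Let $E_T$ be determined by the first $T$ rounds and satisfy $\mathbb P_\nu(E_T)\le T^{-s+o(1)}$. If $a\ge0$ and $aD<s$, then $\mathbb P_\mu(E_T,\ N_i(T)\le a\log T)\to0$.*

*Proof.* Let $Z_n$ be the log-likelihood ratio of the first $n$ samples of arm $i$, and fix $u\in(aD,s)$. Then
$$
\mathbb P_\mu(E_T,\ Z_{N_i(T)}\le u\log T)\le T^u\,\mathbb P_\nu(E_T)\to0.
$$
The strong law of large numbers gives $\mathbb P_\mu(\max_{n\le a\log T}Z_n>u\log T)\to0$. ∎

*Choice of alternatives.* Let $\mu$ be regular, let $i\notin\mathcal A^\star$, and let $Q$ be feasible for $\kappa_i$ with finite divergence. Use (P) to move its mean slightly toward the top corner of $\mathcal M$, at an arbitrarily small cost in divergence. The Pareto optimal means are interior. So, for every $j\in\mathcal A^\star$ and every $r$, the new mean $y$ has $y^{(r)}>\mu_j^{(r)}$ if $\mu(Q)^{(r)}\ge\mu_j^{(r)}$, and $y^{(r)}<\mu_j^{(r)}$ otherwise.

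Let $\nu$ be the instance in which arm $i$ has the new law. Then $y$ exceeds each other mean in some coordinate, so $i$ is Pareto optimal under $\nu$. If $Q$ was feasible for $\kappa_{ij}$, then $j$ is dominated under $\nu$.

Suppose that $\eta_\mu>0$. The other dominated arms remain strictly below some arm of $\mathcal A^\star(\mu)$. Each arm of $\mathcal A^\star(\mu)$ is either strictly below $y$ or exceeds $y$ in some coordinate. Hence $\eta_\nu>0$. In particular, $\kappa_i$ then equals Xu's infimum over separated alternatives that make $i$ Pareto optimal.

*Proof of Theorem 4.5.* For $j\in\mathcal A^\star$ and $i\notin\mathcal A^\star$, define the random variables
$$
s_j=\frac{\log\max\{N_j(T),1\}}{\log T}\in[0,1],\qquad M_i=\max_{j\in\mathcal A^\star}c_{ij}s_j.
$$

*Step 1: each run pays for the arms that it plays.* Fix $i,j$ with $c_{ij}>0$, a positive integer $q$, and $s\in\{1/q,2/q,\ldots,1\}$. Let $a=c_{ij}(s-1/q)$. Choose an alternative $\nu$ as above in which $j$ is dominated and $aD<s$. Consistency and Lemma 2.1 give $\mathbb E_\nu N_j(T)\le T^{o(1)}$, so $\mathbb P_\nu(s_j\ge s)\le T^{-s+o(1)}$. By Lemma A.4,
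$$
\mathbb P_\mu\bigl(s_j\ge s,\ N_i(T)\le a\log T\bigr)\to0.
$$
Take a union bound over $s$ and $j$. With probability tending to one, $N_i(T)/\log T\ge c_{ij}(s_j-2/q)$ for all $j$. Since $M_i$ is bounded and $q$ is arbitrary,
$$
\mathbb EN_i(T)/\log T\ge\mathbb EM_i-o(1).
\tag{12}
$$

*Step 2: averaging.* The inequality $x\log(1/x)\le1$ gives $0\le\widehat\pi_{T,j}(1-s_j)\le1/\log T$. Put
$$
Y_i=\sum_{j\in\mathcal A^\star}\widehat\pi_{T,j}(M_i-c_{ij}s_j),
$$
a sum of nonnegative terms. Then $M_i\ge Y_i+\sum_jc_{ij}\widehat\pi_{T,j}-O(1/\log T)$. Consistency and Pinsker's inequality give $\mathbb E\widehat\pi_{T,j}\to1/m$. Therefore
$$
\frac{\mathbb EN_i(T)}{\log T}\ge\frac1m\sum_{j\in\mathcal A^\star}c_{ij}+\mathbb EY_i-o(1).
\tag{13}
$$
Dropping $\mathbb EY_i$ proves the first claim. Summing over $i$ and using Lemma 2.1 proves the second. ∎

*Proof of Theorem 4.6.* By (13) and Lemma 2.1, optimality forces $\mathbb EY_i\to0$ for every dominated $i$. For distinct $j,j'\in\mathcal A^\star$,
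$$
Y_i+O(1/\log T)\ge\sum_{l\in\mathcal A^\star}\widehat\pi_{T,l}|M_i-c_{il}|
\ge\min\{\widehat\pi_{T,j},\widehat\pi_{T,j'}\}\,|c_{ij}-c_{ij'}|.
$$
In case (a), each of these minima therefore tends to zero in probability. So does $B_T/T$, and (a) follows.

For (b), the definition of $\mathcal F_T$ gives
$$
\mathcal F_T\ge\frac{\log T}{m}\sum_{j\in\mathcal A^\star}(1-s_j)-\log m.
\tag{14}
$$
Thus $\mathbb Es_j\ge1-m\mathbb E\mathcal F_T/\log T-o(1)$ for each $j$. Whenever $\mathbb E\mathcal F_T$ is finite, (12) yields
$$
\frac{\mathbb EN_i(T)}{\log T}\ge\Bigl(1-\frac{m\,\mathbb E\mathcal F_T}{\log T}\Bigr)\max_jc_{ij}-o(1).
\tag{15}
$$
Summing over $i$ gives $\bar C\ge C_0(1-m\mathbb E\mathcal F_T/\log T)-o(1)$. The hypothesis of (b) implies $\bar C<C_0$, and rearranging proves the claim. ∎

### A.5 Proof for Results in Section 5

*Proof of Theorem 5.1.* (a) The bound (4) holds for the balanced variant, so Lemma 2.1 gives consistency. If $C_\beta<\infty$, then (11) with $S^\star=\mathcal A^\star$ and Lemma 2.1 give the bound on $\bar{\mathcal F}_T$. If $C_\beta=\infty$, that bound is trivial.

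For the ex post bounds, let $\xi=\|\widehat\pi_T-\pi^\star\|_\infty$. If $\xi\le1/(2m)$, then $\mathcal F_T\le2m\xi$. Otherwise $\mathcal F_T\le\log T\le2m\xi\log T$. So $\mathcal F_T\le2m\xi\log T$ for all $T\ge2K$, and (10) gives
$$
\mathbb E\mathcal F_T\le\frac{2m\log T}{T}\Bigl(O(\log^3T)+\sum_{\ell\le k}t_\ell\,\mathbb P(W_\ell\ne\pi^\star)\Bigr).
$$
By (7) and Lemma A.2, $\mathbb P(W_\ell\ne\pi^\star)=O(\min\{p_\ell,e^{-\beta\lambda_\ell}\})$. Since $t_\ell\le\min\{T,2e^{\lambda_\ell}\}$, each summand is $O(T^{1-\beta})$. This proves the stated rate.

To prove $\mathbb E\mathcal F_T\to0$ also for $\beta=0$, split the sum. The last two epochs contribute $O(Tp_{k-1})$. The earlier epochs have total length $O(ke^{(k-2)^4})$. Both quantities are $o(T/\log T)$.

(b) Sum (15) over $i$ and use Lemma 2.1.

(c) Fix $i\notin\mathcal A^\star$ and $0\le a<\beta/\kappa_i$. Choose an alternative $\nu$ as in Appendix A.4 in which $i$ is Pareto optimal and $aD<\beta$. Let $E_T=\{N_i(T)\le\sqrt T\}$. Under $\nu$, (14) gives $\mathcal F_T\ge\log T/(2K)-\log K$ on $E_T$. Markov's inequality then gives $\mathbb P_\nu(E_T)\le T^{-\beta+o(1)}$.

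By Lemma A.4, $\mathbb P_\mu(N_i(T)\le a\log T)\to0$. Hence $\liminf\mathbb EN_i(T)/\log T\ge\beta/\kappa_i$, which is also trivially true when $\kappa_i=\infty$. By (15), the same lower limit is at least $\max_jc_{ij}$. Take the larger bound for each $i$, sum, and use Lemma 2.1. ∎

### A.6 Proof of Property (P)

For Gaussian laws with a fixed nonsingular covariance, the divergence is continuous in the means. For the class of all laws on $\mathcal M$, take $R'=(1-\theta)R+\theta\delta_z$ with $z=\mu(R)+(y-\mu(R))/\theta$. Because $\mathcal M$ is a box, $z\in\mathcal M$ for $y\in\mathcal M$ near $\mu(R)$. The divergence increases by at most $-\log(1-\theta)$.

For $\mathcal S$, we damp the tails of $R$ before moving its mean. Translate so that $\mu(R)=0$. For $\theta>0$, put
$$
w(x)=e^{-\theta(1+\|x\|_2^2)},\qquad
q=\int(1-w)\,dR>0,\qquad
z=\frac1q\int x(1-w)\,dR.
$$
The law $R_y=wR+q\,\delta_{z+y/q}$ has mean $y$. Since $R_y\ge wR$,
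$$
D_{\rm KL}(P\|R_y)\le D_{\rm KL}(P\|R)+\theta\,(1+\mathbb E_P\|X\|_2^2).
$$
Fix $\theta$ so that the last term is at most $\epsilon$. It remains to show that $R_y$ has $\sigma^2$-sub-Gaussian coordinates for small $y$.

Fix a coordinate $r$ and let
$$
\psi(y,u)=\frac2{u^2}\log\mathbb E_{R_y}e^{u(X^{(r)}-y^{(r)})}.
$$
This function is jointly continuous when extended to $u=0$ by the variance.

We have $\psi(0,u)<\sigma^2$ for every $u$. If $X^{(r)}$ is constant under $R$, then $\psi(0,u)=0$. Otherwise $X^{(r)}$ is also nonconstant under $(1-w)R$, and $R_0$ replaces that measure by an atom at its barycenter. By strict Jensen's inequality, this lowers the variance, and it lowers the moment generating function at every $u\ne0$.

For large $|u|$, use $ux-\theta x^2\le(u-v)x+v^2/(4\theta)$, which holds for all real $x$ and $v$. It gives
$$
\int w\,e^{ux^{(r)}}dR\le\inf_v\exp\Bigl(\frac{\sigma^2(u-v)^2}{2}+\frac{v^2}{4\theta}\Bigr)
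=\exp\Bigl(\frac{\sigma^2u^2}{2(1+2\theta\sigma^2)}\Bigr).
$$
The atom and the centering contribute only $e^{O(|u|)}$, uniformly over $\|y\|_2\le1$. Hence there is $u_0$ such that $\psi(y,u)<\sigma^2$ for all $|u|\ge u_0$ and $\|y\|_2\le1$. On $|u|\le u_0$, continuity and compactness give the same inequality for small $y$. Thus $R_y\in\mathcal S$ for every $y\in\mathcal M$ close enough to $\mu(R)$. ∎
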